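\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\sa}{\mathsf{a}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Transformation of the ergodic measure into the Gaussian]
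{Transformation of the ergodic measure of SDEs with singular drift and slowly varying noise into the Gaussian measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Singular drift; Zvonkin's transform; Invariant measure; Bi-Lipschitz transport; Logarithmic Sobolev inequality}

\begin{abstract}
Let $\mu$ be the ergodic measure of the stochastic differential equation
\[
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sigma(X_t)\,\dif W_t
\]
on $\R^d$. Here $b_1\in\LL^p+\LL^\infty$ with $p>d$, the field $b_2$ is Lipschitz with $x\cdot b_2(x)\le-\theta_1|x|^2+\theta_2$, and $\sigma$ is Lipschitz, bounded and uniformly elliptic. For bounded $b_1$, Jin, Wang, Xu and Zhang approximate $\mu$ by moving it with Zvonkin's transform, a bi-Lipschitz diffeomorphism, and discretizing the new equation. We ask whether some bi-Lipschitz diffeomorphism moves $\mu$ all the way to the standard Gaussian measure.

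We prove that this is so if $|x||\nabla\sigma(x)|$ is bounded, in particular for additive noise, and also if $d=1$. The growth condition is sharp: for $d\ge2$ and any $\omega\to\infty$, there is a counterexample with drift $-x$ and smooth scalar noise satisfying $|x||\nabla\sigma(x)|\le\omega(|x|)$. Without the growth condition, the diffeomorphism exists if and only if $\mu$ satisfies a logarithmic Sobolev inequality. The main step is a pointwise decay estimate for the density of $\mu$ on the scale $1/|x|$, obtained from the log-convexity of its Gaussian averages.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the ergodic measure $\mu$ of the stochastic differential equation (SDE)
\begin{equation}\label{e:SDE}
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sigma(X_t)\,\dif W_t
\end{equation}
on $\R^d$, where $W_t$ is a standard Brownian motion, $b_1$ is singular, $b_2$ is Lipschitz and dissipative, and $\sigma$ is Lipschitz and elliptic; see Assumption \ref{a:1}. The drift need not be a gradient, so in general there is no formula for $\mu$.

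Building on Zvonkin \cite{Z} and on Xie and Zhang \cite{XZ}, Jin, Wang, Xu and Zhang \cite{JWXZ} approximate $\mu$ in three steps. They write $\mu=\widehat\mu\circ\Phi$, where $\Phi$ is Zvonkin's transform. They approximate $\widehat\mu$ by an Euler--Maruyama scheme. Finally they return to $\mu$ by $\Phi^{-1}$. The last step uses only that $\Phi$ and $\Phi^{-1}$ have bounded gradients. Thus $\Phi$ serves as a bi-Lipschitz transport of $\mu$ to a more convenient measure, although $\widehat\mu$ is still not explicit and still depends on $b_1$. This suggests a question.

\begin{quote}
\emph{How simple can a change of variables of this quality make the ergodic measure? Can it make it the standard Gaussian measure, so that nothing is left to discretize?}
\end{quote}

Under Assumption \ref{a:1}, the answer is decided by the noise and not by the singular drift. It is positive for every admissible $b_1$ and $b_2$ if $|\nabla\sigma(x)|=O(1/|x|)$, or if $d=1$ (Theorem \ref{t:main}). For $d\ge2$ it can be negative under any weaker bound on the decay of $|\nabla\sigma|$, even when $b_1=0$, $b_2(x)=-x$ and $\sigma$ is smooth and nearly constant (Theorem \ref{t:counter}). For every admissible $\sigma$, the only obstruction is the failure of the logarithmic Sobolev inequality (Theorem \ref{t:crit}).

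Lipschitz transport from the Gaussian measure has been studied since Caffarelli's contraction theorem \cite{Caf} and the heat flow construction of Kim and Milman \cite{KM}. The results closest to ours are those of Fathi, Mikulincer and Shenfeld \cite{FMS}, Brigati and Pedrotti \cite{BP}, and Conforti and Eichinger \cite{CE}, on log-Lipschitz perturbations of Gaussian and (asymptotically) log-concave measures. They apply to \eqref{e:SDE} when, for example, the noise is a multiple of the identity, $b_2(x)=-x$ and $b_1$ is a bounded gradient. Their constants are dimension-free, and ours are not. Their hypotheses, however, concern the logarithm of the density, which in our setting is unknown and need not be locally Lipschitz. Sampling after an approximate map to the Gaussian is studied in \cite{ZMS}.

For non-reversible diffusions, the results we know of concern functional inequalities, which are weaker than the existence of a Lipschitz transport. Djellout, Guillin and Wu \cite{DGW} proved Talagrand's inequality for contractive equations. Monmarch\'e and Wang \cite{MW} and Huang, Kopfer and Ren \cite{HKR} proved logarithmic Sobolev inequalities under regularity conditions on the drift and a dissipativity condition for \emph{pairs} of distant points. We assume no two-point dissipativity, and our drift may be unbounded on every ball. Local regularity and pointwise bounds for the density are classical \cite{BKR,BKRS,MPR}, and Zvonkin's transform is used for local regularity in \cite{BRS}. Such estimates cannot settle the question, because they also hold in our counterexample.

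We now outline the proof. The density $\rho$ of $\mu$ varies on the scale $1/|x|$, the scale also used in \cite{Gur,JWXZ} for the Poisson equation. The issue is whether $\rho$ can be nearly constant on much larger balls. We exclude this by showing that $-\log\rho$ grows at rate at least $c|x|^2$ along the outward flow of a mollification of $-b_2$, up to a bounded error. Over long times this follows from Gaussian bounds, but we need it over times of order $|x|^{-2}$. To pass from one to the other, we average $\rho$ against a Gaussian kernel whose centre follows the flow. The average is log-convex in the inverse variance, and stationarity allows variance to be exchanged for time. This yields an approximate concavity whose errors are summable over scales. The idea of using such convexity is related to the Li--Yau inequality \cite{LY} and Poon's parabolic frequency \cite{Poon}. The transform is then assembled from a smoothing flow, a monotone rearrangement along flow lines, and Moser's construction \cite{Mos} on a compact set.

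Section \ref{s:main} contains the assumptions and the results, and Section \ref{s:reg} the basic estimates. In Section \ref{s:proof} the positive results are reduced to two propositions, which are proved in Sections \ref{s:decay} and \ref{s:transport}. Section \ref{s:counter} gives the counterexample. The standard estimates of the density are proved in Appendix \ref{s:app}.

\medskip

We close with notation. Put $\jb x=(1+|x|^2)^{1/2}$ and $A:B=\sum_{i,j}A_{ij}B_{ij}$, and let $B_r(x)$ be the open ball of radius $r$ about $x$. The standard Gaussian measure on $\R^d$ and its density are both denoted by $\gamma$. For a homeomorphism $\Psi$, the identity $\mu=\gamma\circ\Psi$ means that $\mu(E)=\gamma(\Psi(E))$ for Borel sets $E$; we then say that $\Psi$ carries $\mu$ to $\gamma$. We say that $\mu$ satisfies a logarithmic Sobolev inequality (LSI) if, for some $C_{\rm LS}<\infty$,
\begin{equation}\label{e:LSI}
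\Ent_\mu(f^2):=\int f^2\log\frac{f^2}{\mu(f^2)}\,\dif\mu\le C_{\rm LS}\int|\nabla f|^2\dif\mu
\end{equation}
for all bounded $\mathcal C^1$ functions $f$ with bounded gradient. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Main results}\label{s:main}

Write $b=b_1+b_2$ and $a=\sigma\sigma'$.

\begin{assumption}\label{a:1}
{\bf (A1)} We have $b_1\in\LL^p(\R^d)+\LL^\infty(\R^d)$ for some $p\in(d,\infty)$. There are $\theta_1,\theta_2,\theta_3>0$ such that
\[
x\cdot b_2(x)\le-\theta_1|x|^2+\theta_2,\qquad |b_2(x)-b_2(y)|\le\theta_3|x-y|,\qquad x,y\in\R^d.
\]
{\bf (A2)} The matrix $\sigma$ is Lipschitz, and $\lambda_\sigma{\rm I}_d\le a\le\lambda_\sigma^{-1}{\rm I}_d$ for some $\lambda_\sigma\in(0,1)$.
\end{assumption}

Both cases treated in \cite{JWXZ}, namely $b_1\in\LL^\infty\cap\LL^1$ and $b_1\in\mathcal C_b^\alpha$, are included. We put
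\[
\nu=d/p\in(0,1),\qquad \theta_0=\sup_x\|b_1\|_{\LL^p(B_1(x))}.
\]
By \emph{the data} we mean $d,p,\theta_0,\dots,\theta_3,\lambda_\sigma$ and the Lipschitz constant of $\sigma$. We call the noise \emph{slowly varying} if

\smallskip
\noindent{\bf (A3)}\quad $\theta_4:=\operatorname*{ess\,sup}_{x\in\R^d}|x||\nabla\sigma(x)|<\infty$.
\smallskip

It is standard, by Zvonkin's transform and Krylov's estimate as in \cite{XZ}, that under Assumption \ref{a:1} the SDE \eqref{e:SDE} has a unique invariant probability measure $\mu$, that $b\in\LL^1_{\rm loc}(\mu)$, and that
\begin{equation}\label{e:FP}
\int\A f\,\dif\mu=0\quad\text{for } f\in\mathcal C_c^\infty(\R^d),\qquad \A f=\tfrac12a:\nabla^2f+b\cdot\nabla f.
\end{equation}
For $d\ge2$ our proofs apply to any probability measure with the last two properties. For $d=1$ we also use the classical formula for the density,
\begin{equation}\label{e:1d}
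\rho(x)=\frac{\rm const}{a(x)}\exp\Big(2\int_0^x\frac{b(y)}{a(y)}\,\dif y\Big).
\end{equation}

\subsection{Zvonkin's transform and normalizing transforms}
Zvonkin's transform in \cite{JWXZ} is $\Phi(x)=x+u(x)$, where $\frac12a:\nabla^2u+b_1\cdot\nabla u-\lambda u=-b_1$ and $\lambda$ is large. It is a $\mathcal C^1$-diffeomorphism with $\nabla\Phi$ and $\nabla\Phi^{-1}$ bounded. We keep these properties and prescribe the image measure.

\begin{definition}
A \emph{normalizing transform} for $\mu$ is a $\mathcal C^1$-diffeomorphism $\Psi$ of $\R^d$ such that
\[
\mu=\gamma\circ\Psi,\qquad \|\nabla\Psi\|_\infty+\|\nabla\Psi^{-1}\|_\infty<\infty.
\]
\end{definition}

Fix a probability density $k\in\mathcal C_c^\infty(B_1(0))$ which is positive on the closure of $B_{1/2}(0)$. Let $V=-b_2*k$, and let $(\psi_t)_{t\in\R}$ be the flow of $V$. The measure $\mu$ has a positive continuous density $\rho=e^{-U}$ (Lemma \ref{l:dens}). The following decay property will be central.

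\smallskip
\noindent{\bf (D)}\quad There are $c_*,C_*,R_*>0$ such that
\[
U(\psi_tx)-U(x)\ge c_*|x|^2t-C_*\qquad\text{for all }|x|\ge R_*,\ t\ge0.
\]

\subsection{Statements}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:1} hold, and suppose that {\bf (A3)} holds or that $d=1$. Then $\mu$ has a normalizing transform $\Psi$. The norms $\|\nabla\Psi\|_\infty$ and $\|\nabla\Psi^{-1}\|_\infty$ are bounded in terms of the data and, if $d\ge2$, of $\theta_4$.
\end{theorem}

\begin{theorem}\label{t:crit}
Under Assumption \ref{a:1} the following are equivalent:
\begin{enumerate}
\item[(a)] $\mu$ has a normalizing transform;
\item[(b)] $\mu$ satisfies an LSI;
\item[(c)] property {\bf (D)} holds.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:counter}
Let $d\ge2$ and $\delta\in(0,1/2)$, and let $\omega:[0,\infty)\to(0,\infty)$ tend to infinity. There is a smooth function $\sa:\R^d\to\R$, with bounded derivatives of all orders, such that
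\[
|\sa-1|\le\delta,\qquad\lim_{|x|\to\infty}\sa(x)=1,\qquad|\nabla\sa|\le\delta,\qquad|x||\nabla\sa(x)|\le\omega(|x|),
\]
and the ergodic measure of
\begin{equation}\label{e:counterSDE}
\dif X_t=-X_t\,\dif t+\sqrt{2\sa(X_t)}\,\dif W_t
\end{equation}
satisfies no LSI. In particular, it is not a Lipschitz image of a Gaussian measure.
\end{theorem}

\begin{corollary}\label{c:main}
Under the assumptions of Theorem \ref{t:main}, the following hold.

(i) Let $\mu_0$ be the ergodic measure of \eqref{e:SDE} with $b_1=0$. Then $\mu=\mu_0\circ\Psi_1$ for a bi-Lipschitz $\mathcal C^1$-diffeomorphism $\Psi_1$.

(ii) Let $L_\Psi=\|\nabla\Psi^{-1}\|_\infty$. Then \eqref{e:LSI} holds with $C_{\rm LS}=2L_\Psi^2$. Moreover, with $\mathcal N$ the standard normal distribution function,
\[
\mu\{x:\operatorname{dist}(x,E)\le r\}\ge\mathcal N\big(\mathcal N^{-1}(\mu(E))+r/L_\Psi\big)
\]
for all Borel sets $E$ and all $r>0$.
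\end{corollary}

\begin{remark}
Suppose that the noise is additive and $b_1$ is as in \cite{JWXZ}. Then the transformed measure $\widehat\mu$ has the normalizing transform $\Psi\circ\Phi^{-1}$, although the transformed equation has multiplicative noise. On the other hand, the coefficients of \eqref{e:counterSDE} are dissipative, of linear growth, elliptic and smooth, so they have all the properties established for the transformed coefficients in \cite[Corollary 3.3 and Lemma A.1]{JWXZ}. Hence Theorem \ref{t:main} cannot be obtained by applying Zvonkin's transform and then using only those properties.
\end{remark}

\begin{remark}
If $\xi$ has law $\gamma$, then $\Psi^{-1}(\xi)$ has law $\mu$. Our map is built from $\rho$, however, so Theorem \ref{t:main} is a structural result and not an algorithm.
\end{remark}

\section{Regularity of the density and the outward flow}\label{s:reg}

In Sections \ref{s:reg}--\ref{s:transport} and in the appendix, Assumption \ref{a:1} is in force. Constants depend only on the data and on the constants in any further hypothesis being used, namely {\bf (A3)}, \eqref{e:LSI} or {\bf (D)}. A quantity is called large if it exceeds such a constant.

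\subsection{The density}
The next lemma is of a standard type, see \cite{BKRS,MPR}. It is proved in Appendix \ref{s:app}.

\begin{lemma}\label{l:dens}
The measure $\mu$ has a positive continuous density $\rho=e^{-U}$, and \eqref{e:FP} holds for all Schwartz functions $f$. There is $\alpha\in(0,1)$ such that, for all $x,y\in\R^d$,
\begin{gather}
|U(x)-U(y)|\le C(\jb x|x-y|)^\alpha\quad\text{if }|x-y|\le1/\jb x,\label{e:H1}\\
|U(x)-U(y)|\le C+C(\jb x+\jb y)|x-y|,\label{e:H2}\\
c|x|^2-C\le U(x)\le C\jb x^2,\label{e:G}\\
\rho(x+y)\le C\rho(x)e^{C\jb x|y|}.\label{e:H3}
\end{gather}
\end{lemma}

\subsection{The flow}
The field $V$ is smooth, its derivatives of every positive order are bounded, and $|V+b_2|\le\theta_3$. There are $\theta,L,R_0>0$ such that $x\cdot V(x)\ge\theta|x|^2$ and $|V(x)|\le L|x|$ for $|x|\ge R_0$. Hence
\begin{equation}\label{e:flow}
e^{\theta t}|x|\le|\psi_tx|\le e^{Lt}|x|,\qquad|x|\ge R_0,\ t\ge0.
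\end{equation}
Let $J_t=\det\nabla\psi_t$. By Gronwall's inequality, $\nabla\psi_t$, $(\nabla\psi_t)^{-1}$, $J_t$ and $1/J_t$ are bounded by $Ce^{C|t|}$. The same holds for each spatial derivative of $\nabla\psi_t$ and $J_t$, with constants depending on its order.

It suffices to check {\bf (D)} at one short time for each point.

\begin{lemma}\label{l:iter}
Suppose that there are $c>0$ and $K\ge1$ such that, for every large $|x|$, some $q(x)\in[|x|^{-2},K|x|^{-2}]$ satisfies
\begin{equation}\label{e:step}
U(\psi_{q(x)}x)-U(x)\ge c|x|^2q(x).
\end{equation}
Then {\bf (D)} holds.
\end{lemma}

\begin{proof}
Put $\tau_0=0$ and $\tau_{j+1}=\tau_j+q(\psi_{\tau_j}x)$. By \eqref{e:flow}, $\tau_j\to\infty$ and $U(\psi_{\tau_j}x)-U(x)\ge c|x|^2\tau_j$. Let $t\in[\tau_j,\tau_{j+1}]$ and $z=\psi_{\tau_j}x$. Then $|\psi_tx-z|\le C/|z|$, so $U(\psi_tx)\ge U(z)-C$ by \eqref{e:H2}. Since $|x|^2(t-\tau_j)\le K$, the claim follows.
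\end{proof}

\section{Proof of Theorems \ref{t:main} and \ref{t:crit}}\label{s:proof}

Both theorems rest on the following two propositions.

\begin{proposition}[Decay along the flow]\label{p:decay}
Under Assumption \ref{a:1}, property {\bf (D)} holds in each of the following cases: (i) {\bf (A3)} holds; (ii) $\mu$ satisfies an LSI; (iii) $d=1$.
\end{proposition}

\begin{proposition}[Construction of the transform]\label{p:transport}
Under Assumption \ref{a:1} and {\bf (D)}, the measure $\mu$ has a normalizing transform. Its Lipschitz constant and that of its inverse are bounded in terms of the data and $c_*,C_*,R_*$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:main}]
Combine Proposition \ref{p:decay} (i) or (iii) with Proposition \ref{p:transport}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:crit}]
The measure $\gamma$ satisfies \eqref{e:LSI} with constant $2$, see \cite{BGL}. Applying this to $f\circ\Psi^{-1}$ shows that (a) implies (b), with $C_{\rm LS}=2\|\nabla\Psi^{-1}\|_\infty^2$. Proposition \ref{p:decay} (ii) shows that (b) implies (c), and Proposition \ref{p:transport} shows that (c) implies (a).
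\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
For (i), let $\Psi_0$ be a normalizing transform for $\mu_0$ and take $\Psi_1=\Psi_0^{-1}\circ\Psi$. For (ii), the LSI has just been proved. The $r$-neighbourhood of $E$ is mapped by $\Psi$ onto a set containing the $(r/L_\Psi)$-neighbourhood of $\Psi(E)$, so the Gaussian isoperimetric inequality \cite{BGL} gives the second claim.
\end{proof}

\section{Proof of Proposition \ref{p:decay}}\label{s:decay}

Fix $x$ with $R=|x|$ large, and put
\[
\xi_t=\psi_tx,\qquad D(t)=U(\xi_t)-U(x),\qquad v_0=R^{-2}.
\]
By \eqref{e:G} and \eqref{e:flow}, there is $T\ge1$, independent of $x$, such that
\begin{equation}\label{e:long}
D(t)\ge R^2\qquad\text{for all }t\ge T.
\end{equation}
For $t\in[0,T+1]$ we have $|\xi_t|\asymp R$.

\subsection{Gaussian averages}
For $t\in[0,T+1]$ and $v\in[v_0,1]$, let $|y|_t^2=y\cdot a(\xi_t)^{-1}y$ and define
\[
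g_{t,v}(z)=v^{-d/2}\exp\Big(-\frac{|z-\xi_t|_t^2}{2v}\Big),\qquad H(t,v)=U(x)+\log\int g_{t,v}\,\dif\mu.
\]
Let $\E_{t,v}$ denote integration against the probability measure proportional to $g_{t,v}\,\dif\mu$, and put
\[
n(t,v)=v^{-2}\,\E_{t,v}|z-\xi_t|_t^2.
\]
Differentiation gives
\begin{equation}\label{e:dv}
\partial_vH=\frac n2-\frac d{2v}.
\end{equation}
The function $H$ is a smooth function of $(\xi_t,a(\xi_t),v)$, and $t\mapsto a(\xi_t)$ is Lipschitz. Thus $H$ is Lipschitz, and for $t$ outside a null set it is differentiable at $(t,v)$ for every $v$.

Put $\Theta=1$ if {\bf (A3)} is assumed, and $\Theta=R$ otherwise. In both cases
\begin{equation}\label{e:osc}
|a(z)-a(\xi_t)|\le\frac{C\Theta}R|z-\xi_t|\quad(z\in\R^d),\qquad\Big|\frac{\dif}{\dif t}a(\xi_t)\Big|\le C\Theta.
\end{equation}
Under {\bf (A3)}, the first bound follows from the gradient bound if $|z-\xi_t|\le|\xi_t|/2$, and from the boundedness of $a$ otherwise.

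\begin{lemma}\label{l:H}
We have
\begin{equation}\label{e:Hbasic}
|H(t,v_0)+D(t)|\le C,\qquad0\le n(t,v)\le CR^2,
\end{equation}
and, for almost every $t$ and every $v$,
\begin{equation}\label{e:Htrans}
|\partial_tH+\partial_vH|\le C\Theta(vn+1)+CR^{1+\nu}.
\end{equation}
\end{lemma}

\begin{proof}
Write $g=g_{t,v}$, $\E=\E_{t,v}$, $w=(z-\xi_t)/\sqrt v$ and $m=R\sqrt v\ge1$. Then
\[
\int g\,\dif\mu=\int e^{-|w|_t^2/2}\rho(\xi_t+\sqrt v\,w)\,\dif w\ge cm^{-d}\rho(\xi_t),
\]
as one sees by restricting to $|w|\le1/m$ and using \eqref{e:H2}. By \eqref{e:H3}, the integrand is at most $C\rho(\xi_t)\exp(Cm|w|-c|w|^2)$. For $m=1$ these two bounds give the first part of \eqref{e:Hbasic}. For general $m$ they show that there is a constant $N\ge1$ such that
\begin{equation}\label{e:tail}
\text{the density of $w$ under $\E$ is at most }Ce^{-c|w|^2}\text{ on }\{|w|>Nm\}.
\end{equation}
Hence $vn\asymp\E|w|^2\le Cm^2$, which is the second part of \eqref{e:Hbasic}.

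Next we show that
\begin{equation}\label{e:b1}
v^{-1/2}\,\E\big[(1+|b_1(z)|)|w|\big]\le CR^{1+\nu}.
\end{equation}
By H\"older's inequality, the mean of $1+|b_1|$ over a cube of side $r\le1$ is at most $Cr^{-\nu}$. Cover the set $\{|w|\le Nm\}=\{|z-\xi_t|\le NRv\}$ by the cubes of a grid of side $1/R$ that meet it. On each of them, both $\log g$ and $U$ have oscillation at most $C$. Since $v^{-1/2}|w|\le NR$ on this set, it contributes at most $CR^{1+\nu}$. On its complement, use \eqref{e:tail} and a grid of side $\sqrt v$. The contribution is at most $Cv^{-(1+\nu)/2}\le CR^{1+\nu}$. This proves \eqref{e:b1}.

Direct computation gives
\begin{gather*}
\partial_vg=\tfrac12a(\xi_t):\nabla^2g,\qquad|\partial_tg+V(\xi_t)\cdot\nabla g|\le C\Theta|w|^2g,\\
|\nabla g|\le Cv^{-1/2}|w|g,\qquad|\nabla^2g|\le Cv^{-1}(1+|w|^2)g.
\end{gather*}
Also $|b(z)+V(\xi_t)|\le|b_1(z)|+C+C\sqrt v|w|$. Together with \eqref{e:osc}, this yields
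\[
\frac{|\partial_tg+\partial_vg-\A g|}g\le C\Theta\Big(\frac{|w|+|w|^3}m+|w|^2\Big)+C\frac{(1+|b_1(z)|)|w|}{\sqrt v}.
\]
On $\{|w|\le Nm\}$ the first bracket is at most $C(1+|w|^2)$. By \eqref{e:tail}, its expectation is therefore at most $C(1+vn)$. Since $\int\A g\,\dif\mu=0$, taking expectations and using \eqref{e:b1} proves \eqref{e:Htrans}.
\end{proof}

\subsection{Approximate concavity}
Put $\beta=(1-\nu)/4$, so that $1+\nu=2-4\beta$.

\begin{lemma}\label{l:three}
Assume {\bf (A3)}. Then
\begin{equation}\label{e:mono}
D(t)\ge-CR^{1+\nu},\qquad t\in[0,T].
\end{equation}
Moreover, there is a constant $q_*\in(0,1)$ with the following property. For each $q\in[4R^{-2},q_*]$ there are numbers $q'$ and $\kappa$ with
\begin{equation}\label{e:half}
\Big|\frac{q'}q-\frac12\Big|+\Big|\kappa-\frac12\Big|\le Cq^\beta\le\frac16,
\end{equation}
such that, for all $\tau\in[0,T]$,
\begin{equation}\label{e:three}
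D(\tau+q')-D(\tau)\ge\kappa\big(D(\tau+q)-D(\tau)\big)-C(1+R^{1+\nu}q^{1-\beta}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:dv}, $vn=2v\partial_vH+d$. So \eqref{e:Htrans} with $\Theta=1$ gives a constant $\Gamma\ge1$ such that
\[
|\partial_tH+\partial_vH|\le\Gamma v\,\partial_vH+CR^{1+\nu}.
\]
Consequently, the derivative of $H(t,v(t))$ is at least $-CR^{1+\nu}$ along solutions of $\dot v=1+\Gamma v$, and at most $CR^{1+\nu}$ along solutions of $\dot v=1-\Gamma v$. Let $v_1=1/(2\Gamma)$. For $v\in[v_0,v_1]$, the times these solutions need to go from $v_0$ to $v$ are
\[
t_\pm(v)=\int_{v_0}^v\frac{\dif r}{1\pm\Gamma r}.
\]
They satisfy $t_+(v)\le v-v_0\le t_-(v)\le2v\le1$ and $|t_\pm(v)-(v-v_0)|\le\Gamma v^2$. Integrating along the two curves which end at $(t,v)$ and using \eqref{e:Hbasic}, we obtain, for $t_-(v)\le t\le T+1$,
\begin{equation}\label{e:sand}
-D(t-t_+(v))-\epsilon(v)\le H(t,v)\le-D(t-t_-(v))+\epsilon(v),
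\end{equation}
where $\epsilon(v)=C(1+R^{1+\nu}v)$.

By \eqref{e:dv} and \eqref{e:Hbasic}, also $H(t,v)\ge-D(t)-C-d\log R$. Comparing this with the upper bound in \eqref{e:sand} gives $D(t)\ge D(t-s)-CR^{1+\nu}$ whenever $0\le s\le\min(t,v_1/2)$. A bounded number of iterations, together with $D(0)=0$, proves \eqref{e:mono}.

Now let $s\in[R^{-2},s_*]$ and $v=s^{1-\beta}$. The constant $s_*$ is chosen so small that $2s\le v$ and $v+s\le v_1$. In particular $v-s\ge v_0$. Put
\[
\kappa=\frac{v-s}{2v}=\frac{1-s^\beta}2,\qquad\text{so that}\qquad\frac1v=\frac{1-\kappa}{v+s}+\frac\kappa{v-s}.
\]
By H\"older's inequality, $H(t,v)+\frac d2\log v$ is a convex function of $1/v$. Hence
\[
H(t,v)\le(1-\kappa)H(t,v+s)+\kappa H(t,v-s)+C.
\]
Take $t=\tau+t_-(v+s)$. Apply the lower bound in \eqref{e:sand} on the left and the upper bound on the right. This gives
\[
D(\tau+q')\ge(1-\kappa)D(\tau)+\kappa D(\tau+q)-C\epsilon(v),
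\]
where
\[
q'=t_-(v+s)-t_+(v),\qquad q=t_-(v+s)-t_-(v-s).
\]
We have $2s\le q\le4s$, so \eqref{e:three} follows. Further, $|q'-s|+|q-2s|\le Cv^2\le Cs^{1+\beta}$ because $\beta\le1/3$. This gives the first inequality in \eqref{e:half}. Finally, $q$ depends continuously on $s$, so it takes every value in $[4R^{-2},2s_*]$. Choose $q_*\le2s_*$ so small that the second inequality in \eqref{e:half} holds.
\end{proof}

\subsection{The three cases}

\begin{proof}[Proof of Proposition \ref{p:decay} (i)]
\emph{Step 1: from time $T$ to time $q_*$.}
Let $q',\kappa$ be the numbers given by Lemma \ref{l:three} for $q=q_*$. Put $t_j=q'+j(q_*-q')$, so that $t_1=q_*$. Let $J$ be the first index with $t_J\ge T$. Then $J\le3T/q_*+1$. For $1\le j<J$, apply \eqref{e:three} with $\tau=t_j-q'$ and use \eqref{e:mono}:
\[
D(t_j)\ge\kappa D(t_{j+1})+(1-\kappa)D(\tau)-CR^{1+\nu}\ge\kappa D(t_{j+1})-CR^{1+\nu}.
\]
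Since $\kappa\ge1/3$ and $D(t_J)\ge R^2$ by \eqref{e:long}, we obtain, for large $R$,
\begin{equation}\label{e:macro}
D(q_*)\ge3^{-J}R^2-CR^{1+\nu}\ge cR^2.
\end{equation}

\emph{Step 2: from time $q_*$ to times of order $R^{-2}$.}
Put $q_0=q_*$. As long as $q_j\ge4R^{-2}$, let $q_{j+1}=q_j'$ and $\kappa_j$ be given by Lemma \ref{l:three}. Then $q_{j+1}/q_j\in[1/3,2/3]$. By \eqref{e:three} with $\tau=0$, the slopes $M_j=D(q_j)/q_j$ satisfy
\[
M_{j+1}\ge\Lambda_jM_j-C\big(q_j^{-1}+R^{1+\nu}q_j^{-\beta}\big),\qquad\Lambda_j=\frac{\kappa_jq_j}{q_{j+1}}.
\]
By \eqref{e:half}, $\Lambda_j\in[1/2,2]$ and $|\Lambda_j-1|\le Cq_j^\beta$. As $q_j$ decreases geometrically, every product of consecutive $\Lambda_j$ lies between two positive constants, and the error terms grow geometrically. Using \eqref{e:macro}, we find constants $c_1,C_1$, independent of $j$ and $x$, such that
\[
M_j\ge c_1R^2-C_1\big(q_j^{-1}+R^{1+\nu}q_j^{-\beta}\big).
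\]
Fix $K\ge\max(4,4C_1/c_1)$, and stop at the first $j$ with $q_j\le3KR^{-2}$. Then $q_j>KR^{-2}$, so that
\[
M_j\ge\tfrac34c_1R^2-C_1R^{2-2\beta}\ge\tfrac12c_1R^2
\]
for large $R$. This is \eqref{e:step} with $q(x)=q_j$, and Lemma \ref{l:iter} gives {\bf (D)}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:decay} (ii)]
Apply \eqref{e:LSI} to $f=(v^{d/2}g_{t,v})^{1/2}$. By \eqref{e:G} and $v\le1$, we have $\mu(f^2)\le Ce^{-cR^2}$. Moreover
\[
\frac{\Ent_\mu(f^2)}{\mu(f^2)}=-\frac{vn}2-\log\mu(f^2),\qquad\frac{\mu(|\nabla f|^2)}{\mu(f^2)}\le Cn.
\]
It follows that $n(t,v)\ge c_2R^2$ for large $R$, with $c_2$ independent of $t$ and $v$.

Fix $v=KR^{-2}$ with $K=\max(1,2d/c_2)$. By \eqref{e:dv}, $\partial_vH(t,v)\ge c_2R^2/4$. By \eqref{e:Hbasic}, $vn\le C$. So \eqref{e:Htrans} with $\Theta=R$ gives
\[
\partial_tH(t,v)\le-\tfrac14c_2R^2+CR^{1+\nu}\le-\tfrac18c_2R^2.
\]
Since $|\partial_vH|\le CR^2$ on $[v_0,v]$, we also have $|H(t,v)+D(t)|\le C$. Therefore $D(t)\ge c_2R^2t/8-C$ on $[0,1]$. Taking $t=K'R^{-2}$ with a large constant $K'$ gives \eqref{e:step}.
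\end{proof}

\begin{proof}[Proof of Proposition \ref{p:decay} (iii)]
By symmetry, let $x>0$. Put $q=Kx^{-2}$ and $x'=\psi_qx$. If $x$ is large depending on $K$, then $\theta K/x\le x'-x\le1$. By \eqref{e:1d},
\[
U(x')-U(x)\ge cx(x'-x)-C\int_x^{x'}|b_1(y)|\,\dif y-C\ge c\theta K-C,
\]
with $c,C$ independent of $K$. A large constant $K$ gives \eqref{e:step}.
\end{proof}

\section{Proof of Proposition \ref{p:transport}}\label{s:transport}

\subsection{Smoothing the density}
For $d\ge2$, a positive continuous function need not be the Jacobian of a bi-Lipschitz map \cite{BK,McM}, whereas H\"older continuity suffices on smooth bounded domains \cite{DM,RY}. The next lemma is a version of the latter fact on the variable scale $1/\jb x$.

\begin{lemma}\label{l:smooth}
There is a $\mathcal C^1$-diffeomorphism $S_1$ with $|\nabla S_1|+|\nabla S_1^{-1}|\le C$ which carries $\mu$ to a measure with a smooth density $\rho_1$ satisfying
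\[
\rho_1\asymp\rho,\qquad|\nabla^l\rho_1(y)|\le C_l\jb y^l\rho_1(y),\quad l\ge1.
\]
\end{lemma}

\begin{proof}
Let $\ell(x)=1/(4\jb x)$. For $\phi\in\mathcal C_c^\infty(B_1(0))$, $i\in\mathbb Z$ and $t\in(0,1]$, put
\[
I_t^i[\phi](y)=\int\phi\Big(\frac{y-x}{t\ell(x)}\Big)\frac{\ell(x)^i}{(t\ell(x))^d}\,\rho(x)\,\dif x.
\]
If $|y-x|\le t\max(\ell(x),\ell(y))$, then $|\ell(y)/\ell(x)-1|\le t/4$ and $|\ell(x)/\ell(y)-1|\le t/4$. Moreover $|\log(\rho(x)/\rho(y))|\le Ct^\alpha$ by \eqref{e:H1}. The substitution $x=y-t\ell(y)z$ therefore gives
\begin{equation}\label{e:I}
\Big|I_t^i[\phi](y)-\ell(y)^i\rho(y)\int\phi\Big|\le C_{\phi,i}\,t^\alpha\ell(y)^i\rho(y).
\end{equation}
We also have $\nabla I_t^i[\phi]=t^{-1}I_t^{i-1}[\nabla\phi]$ and $\int\nabla\phi=0$.

Let $X$ and $Z$ be independent, with densities $\rho$ and $k$. The density of $X+t\ell(X)Z$ is $\rho_t=I_t^0[k]$. Differentiating $\E f(X+t\ell(X)Z)$ in $t$ shows that
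\[
\partial_t\rho_t+\dv Q_t=0,\qquad Q_t=I_t^1[zk(z)].
\]
The same substitution and the positivity of $k$ near $0$ give $\rho_t\asymp\rho$. From \eqref{e:I},
\[
|Q_t|\le C\ell\rho,\qquad|\nabla Q_t|\le Ct^{\alpha-1}\rho,\qquad|\nabla\rho_t|\le Ct^{\alpha-1}\rho/\ell,\qquad|\nabla^l\rho_1|\le C_l\rho/\ell^l.
\]
Hence $Y_t=Q_t/\rho_t$ is smooth and bounded on $(0,1]\times\R^d$, and $\|\nabla Y_t\|_\infty\le Ct^{\alpha-1}$. This bound is integrable in $t$. So the flow $S_1$ of $Y_t$ from time $0$ to time $1$ is a $\mathcal C^1$-diffeomorphism with $|\nabla S_1|,|\nabla S_1^{-1}|\le e^{C/\alpha}$. The flow from time $\e>0$ to time $1$ carries $\rho_\e$ to $\rho_1$. As $\e\to0$, this flow converges uniformly to $S_1$, and $\rho_\e\to\rho$ in $\LL^1$. Thus $S_1$ carries $\rho$ to $\rho_1$.
\end{proof}

\subsection{Rearranging along the flow}

\begin{lemma}\label{l:rearr}
Assume {\bf (D)}. There is a smooth diffeomorphism $S_2$ with $|\nabla S_2|+|\nabla S_2^{-1}|\le C$ which carries $\rho_1$ to a smooth positive density $h$ equal to $\gamma$ outside a ball $B_C(0)$.
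\end{lemma}

\begin{proof}
Let $\varrho$ be $\rho_1$ or $\gamma$. In both cases $|\nabla^l\varrho|\le C_l\jb x^l\varrho$, the function $-\log\varrho$ satisfies \eqref{e:G}, and
\begin{equation}\label{e:dec}
\varrho(\psi_tx)\le Ce^{-c|x|^2t}\varrho(x)\qquad\text{for large $|x|$ and all $t\ge0$}.
\end{equation}
For $\rho_1$ this is {\bf (D)}, and for $\gamma$ it follows from \eqref{e:flow}. For large $|x|$, define
\[
F_\varrho(x)=\int_0^\infty\varrho(\psi_tx)J_t(x)\,\dif t.
\]
This function is smooth, since the derivatives of $\psi_t$ and $J_t$ grow at most exponentially in $t$, while $\varrho(\psi_tx)\le C\exp(-ce^{2\theta t})$. We have
\begin{equation}\label{e:F}
F_\varrho(x)\asymp|x|^{-2}\varrho(x),\qquad|\nabla F_\varrho(x)|\le C|x|F_\varrho(x).
\end{equation}
Indeed, the lower bound comes from $t\le|x|^{-2}$, where $\varrho(\psi_tx)\asymp\varrho(x)$. The upper bounds follow from \eqref{e:dec}, because the integrand is at most $Ce^{Ct}\varrho(\psi_tx)$ and its gradient is at most $C|x|e^{Ct}\varrho(\psi_tx)$.

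Put
\[
G(t,x)=F_\gamma(\psi_tx)J_t(x)=\int_t^\infty\gamma(\psi_rx)J_r(x)\,\dif r.
\]
By \eqref{e:G}, \eqref{e:flow} and \eqref{e:F}, there is a constant $T_1$ such that
\[
G(T_1,x)<F_{\rho_1}(x)<G(-T_1,x)\qquad\text{for large }|x|.
\]
For $|t|\le T_1$ and large $|x|$, \eqref{e:F} also gives
\[
-\partial_tG=\gamma(\psi_tx)J_t(x)\asymp|x|^2G,\qquad|\nabla_xG|\le C|x|G.
\]
Hence the equation
\begin{equation}\label{e:tau}
G(\tau(x),x)=F_{\rho_1}(x)
\end{equation}
defines a smooth function $\tau$ on $\{|x|>R_1\}$, for some constant $R_1$, with $|\tau|<T_1$ and $|\nabla\tau(x)|\le C/|x|$.

Write \eqref{e:tau} at the point $\psi_rx$ and multiply by $J_r(x)$. This gives
\[
G(r+\tau(\psi_rx),x)=\int_r^\infty\rho_1(\psi_sx)J_s(x)\,\dif s.
\]
Differentiating at $r=0$, we obtain
\begin{equation}\label{e:jac}
\gamma(\psi_{\tau(x)}x)\,J_{\tau(x)}(x)\,\big(1+V(x)\cdot\nabla\tau(x)\big)=\rho_1(x).
\end{equation}
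The product of the first two factors is comparable to $|x|^2G(\tau(x),x)=|x|^2F_{\rho_1}(x)$, and hence to $\rho_1(x)$. Thus $1+V\cdot\nabla\tau\ge c_3$ for some $c_3\in(0,1)$.

Choose a smooth $\chi:\R^d\to[0,1]$ which vanishes on $B_{2R_1}(0)$, equals $1$ outside a larger ball, and satisfies $|x||\nabla\chi|\le c_3/(2LT_1)$. A slowly increasing function of $\log|x|$ will do. For $\tilde\tau=\chi\tau$, extended by zero,
\[
1+V\cdot\nabla\tilde\tau=(1-\chi)+\chi(1+V\cdot\nabla\tau)+\tau\,V\cdot\nabla\chi\ge c_3/2.
\]
Define $S_2(x)=\psi_{\tilde\tau(x)}(x)$. Since $V(\psi_tx)=\nabla\psi_t(x)V(x)$,
\[
\nabla S_2(x)=(\nabla\psi_t)(x)\big|_{t=\tilde\tau(x)}\,\big({\rm I}_d+V(x)\otimes\nabla\tilde\tau(x)\big).
\]
This matrix is bounded, and its determinant $J_{\tilde\tau}(1+V\cdot\nabla\tilde\tau)$ is bounded below by a positive constant. So its inverse is bounded too, and $S_2$ is a diffeomorphism of $\R^d$ by Hadamard's global inverse function theorem. Outside a ball, \eqref{e:jac} reads $\gamma(S_2)\det\nabla S_2=\rho_1$. This proves the lemma.
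\end{proof}

\begin{proof}[Proof of Proposition \ref{p:transport}]
The function $h-\gamma$ is smooth, has compact support and has integral zero. So $h-\gamma=\dv Y$ for a smooth field $Y$ supported in a cube. The densities $h_t=(1-t)h+t\gamma$ satisfy $\partial_th_t+\dv Y=0$. As in \cite{Mos}, the time-one flow $S_3$ of $Y/h_t$ is a smooth diffeomorphism which is the identity outside the cube and carries $h$ to $\gamma$. Then $\Psi=S_3\circ S_2\circ S_1$ is a normalizing transform.

It remains to check the dependence of the constants for $S_3$. The size of the cube is controlled by the data and by $c_*,C_*,R_*$. By the constructions above, so are the derivatives of $\rho_1$ and $S_2$ on bounded sets. Hence so are $1/h$ and the derivatives of $h$ on the cube. The usual construction of $Y$ by iterated integration bounds $\|Y\|_{\mathcal C^1}$ in terms of $\|h-\gamma\|_{\mathcal C^1}$ and the size of the cube. This controls $\nabla S_3$ and $\nabla S_3^{-1}$.
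\end{proof}

\section{Proof of Theorem \ref{t:counter}}\label{s:counter}

The stationary Fokker--Planck equation for \eqref{e:counterSDE} is
\begin{equation}\label{e:cFP}
\Delta(\sa\rho)+\dv(x\rho)=0.
\end{equation}
Every smooth function $G$ satisfies $\Delta(x\cdot\nabla G+(d-2)G)=\dv(x\,\Delta G)$. Hence, wherever $\Delta G>0$, the pair
\begin{equation}\label{e:pair}
\rho=\Delta G,\qquad\sa=-\frac{x\cdot\nabla G+(d-2)G}{\Delta G}
\end{equation}
solves \eqref{e:cFP}. On $\R^d\setminus\{0\}$, the pair $(\rho,\sa)=(\gamma,1)$ arises in this way from
\[
G_0(x)=|x|^{2-d}\int_{|x|}^\infty(2\pi)^{-d/2}s^{d-3}e^{-s^2/2}\,\dif s=\gamma(x)\,\eta(|x|),
\]
where
\[
\eta(r)=r^{-2}\int_0^\infty\Big(1+\frac{2t}{r^2}\Big)^{(d-4)/2}e^{-t}\,\dif t.
\]
Indeed, as a function of $r=|x|$ it satisfies $rG_0'+(d-2)G_0=-\gamma$, and differentiating this identity gives $\Delta G_0=\gamma$.

We shall modify $G_0$ on a sequence of distant balls, using the following profile. Let $\mathcal D=B_{1/2}(e_1)$.

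\begin{lemma}\label{l:profile}
Let $d\ge2$ and $\e\in(0,1)$. There is a smooth function $\varphi$ on $\R^d$ such that $\varphi-|z|^2/2$ has compact support in $\mathcal D$, $\varphi(e_1)=1/2$,
\begin{equation}\label{e:adm}
\nabla\varphi(z)\ne0\quad\text{and}\quad\Big|\frac{z\cdot\nabla\varphi(z)}{|\nabla\varphi(z)|^2}-1\Big|<\e\qquad\text{for }z\in\overline{\mathcal D},
\end{equation}
and $|\nabla\varphi(e_1)|<\e$.
\end{lemma}

\begin{proof}
We move $\nabla\varphi(e_1)$ towards $0$ by small steps on nested balls, in the spirit of convex integration \cite{Gro}. Call $\varphi$ admissible if it has all the stated properties except possibly the last one. The function $|z|^2/2$ is admissible. The set
\[
\mathcal O=\big\{(z,\zeta):\zeta\ne0,\ \big|z\cdot\zeta/|\zeta|^2-1\big|<\e\big\}
\]
is open. Let $\zeta(\vartheta)=\cos\vartheta\,(\cos\vartheta\,e_1+\sin\vartheta\,e_2)$, and fix $\vartheta_*\in(0,\pi/2)$ with $\cos\vartheta_*<\e$. We have $\zeta(0)=e_1$ and $e_1\cdot\zeta(\vartheta)=|\zeta(\vartheta)|^2=\cos^2\vartheta$. By compactness, there is $r\in(0,1/2)$ such that $(z,\zeta)\in\mathcal O$ whenever $|z-e_1|\le r$ and $|\zeta-\zeta(\vartheta)|\le r$ for some $\vartheta\in[0,\vartheta_*]$.

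Fix $\chi\in\mathcal C_c^\infty(B_1(0))$ equal to $1$ near $0$. Suppose that $\varphi$ is admissible and $\nabla\varphi(e_1)=\zeta(\vartheta)$. Choose $s\le r$ such that $|\nabla\varphi-\zeta(\vartheta)|\le r/2$ on $B_s(e_1)$, and put
\[
\tilde\varphi(z)=\varphi(z)+\chi\Big(\frac{z-e_1}s\Big)\,\big(\zeta(\vartheta')-\zeta(\vartheta)\big)\cdot(z-e_1).
\]
Then $\nabla\tilde\varphi(e_1)=\zeta(\vartheta')$, and $|\nabla\tilde\varphi-\nabla\varphi|\le C_\chi|\vartheta'-\vartheta|$ with $C_\chi$ independent of $s$. So $\tilde\varphi$ is admissible if $C_\chi|\vartheta'-\vartheta|\le r/2$. Finitely many steps lead from $\vartheta=0$ to $\vartheta=\vartheta_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:counter}]
\emph{Step 1: one ball.}
Fix $\e$, and let $\varphi$ be given by Lemma \ref{l:profile}. For $R>1$, define on the ball $R\mathcal D$
\[
G(x)=(2\pi)^{-d/2}\eta(|x|)\exp\big(-R^2\varphi(x/R)\big).
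\]
Then $G-G_0$ has compact support in $R\mathcal D$. As $R\to\infty$, we have $R^2\eta(R|z|)\to|z|^{-2}$ in $\mathcal C^\infty(\overline{\mathcal D})$. Differentiation gives, at $x=Rz$,
\begin{align}
\Delta G&=(2\pi)^{-d/2}e^{-R^2\varphi(z)}\big(|z|^{-2}|\nabla\varphi(z)|^2+o(1)\big),\label{e:lap}\\
-x\cdot\nabla G-(d-2)G&=(2\pi)^{-d/2}e^{-R^2\varphi(z)}\big(|z|^{-2}z\cdot\nabla\varphi(z)+o(1)\big),\notag
\end{align}
where the terms $o(1)$ tend to $0$ in $\mathcal C^\infty(\overline{\mathcal D})$. Define $\rho$ and $\sa$ on $R\mathcal D$ by \eqref{e:pair}. For large $R$ we get $\rho>0$, and $\sa(R\,\cdot)\to z\cdot\nabla\varphi/|\nabla\varphi|^2$ in $\mathcal C^\infty(\overline{\mathcal D})$. By \eqref{e:adm}, for large $R$,
\begin{equation}\label{e:abounds}
|\sa-1|\le2\e,\qquad|\nabla^l\sa|\le C(l,\varphi)R^{-l}\quad(l\ge1)\qquad\text{on }R\mathcal D.
\end{equation}
Near the boundary of the ball we have $(\rho,\sa)=(\gamma,1)$. By the divergence theorem, $\int_{R\mathcal D}\rho=\int_{R\mathcal D}\gamma$.

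Consider the smaller ball $E=B_{1/(\e R)}(Re_1)$. For $Rz\in E$ we have $|z-e_1|\le1/(\e R^2)$, so Taylor's formula gives $R^2|\varphi(z)-1/2|\le1+o(1)$. By \eqref{e:lap}, for large $R$,
\begin{equation}\label{e:flat}
\sup_E\rho\le e^3\inf_E\rho,\qquad\int_E\rho\le e^{-R^2/4}.
\end{equation}

\emph{Step 2: infinitely many balls.}
Let $\e_n=2^{-n-1}\delta$ for $n\ge1$, with profiles $\varphi_n$. Choose $R_n>3R_{n-1}$ so large that \eqref{e:abounds} and \eqref{e:flat} hold and that, on $R_n\mathcal D$,
\[
|x||\nabla\sa(x)|\le\inf_{r\ge R_n/2}\omega(r),\qquad|\nabla^l\sa|\le\e_n\quad(1\le l\le n).
\]
The balls $R_n\overline{\mathcal D}$ are disjoint. Put $(\rho,\sa)=(\gamma,1)$ outside them. Then $\sa$ has all the properties listed in the theorem, and $\rho$ is a smooth positive probability density which solves \eqref{e:cFP} on $\R^d$. The coefficients of \eqref{e:counterSDE} are Lipschitz, so its martingale problem is well posed. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, $\mu=\rho\,\dif x$ is invariant. It is therefore the ergodic measure.

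\emph{Step 3: failure of the LSI.}
Let $f_n(x)=k(\e_nR_n(x-R_ne_1))$, which is supported in the corresponding ball $E_n$. By \eqref{e:flat},
\[
\int|\nabla f_n|^2\dif\mu\le C\e_n^2R_n^2\,\mu(f_n^2),
\]
with $C$ depending only on $k$. By Jensen's inequality and \eqref{e:flat},
\[
\Ent_\mu(f_n^2)\ge\mu(f_n^2)\log\frac1{\mu(E_n)}\ge\frac{R_n^2}4\,\mu(f_n^2).
\]
Thus \eqref{e:LSI} would force $C_{\rm LS}\ge c\e_n^{-2}$ for all $n$, which is impossible. Lipschitz images of Gaussian measures satisfy an LSI, so the last assertion follows.
\end{proof}

\appendix

\section{Proof of Lemma \ref{l:dens}}\label{s:app}

\subsection{Local estimates}
For $d=1$, \eqref{e:H1} follows from \eqref{e:1d} and H\"older's inequality. Let $d\ge2$. Since $a$ is Lipschitz and elliptic, and $b\in\LL^p_{\rm loc}$ with $p>d$, \eqref{e:FP} implies that $\mu$ has a continuous density $\rho\in W^{1,p}_{\rm loc}$; see \cite{BKR} or \cite[Chapter 1]{BKRS}. It is a weak solution of
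\[
\dv\big(a\nabla\rho+(\dv a-2b)\rho\big)=0.
\]
Fix $x$, and put $\tilde\rho(y)=\rho(x+y/\jb x)$. Then $\dv(\tilde a\nabla\tilde\rho+\tilde b\tilde\rho)=0$ on $B_4(0)$, where $\tilde a$ has the same ellipticity constant as $a$, and
\[
\|\tilde b\|_{\LL^p(B_4(0))}\le C+C\jb x^{\nu-1}\le C.
\]
For nonnegative solutions of such equations, Harnack's inequality $\sup_{B_2(0)}\tilde\rho\le C\inf_{B_2(0)}\tilde\rho$ holds with a constant depending only on $d$, $p$, the ellipticity and this norm; see \cite{Tru} or \cite[Section 3.4]{BKRS}. In particular $\rho>0$ everywhere. By \cite[Theorem 8.24]{GT}, with $\tilde b\tilde\rho$ treated as an inhomogeneous term, the $\mathcal C^\alpha$ norm of $\tilde\rho$ on $B_1(0)$ is at most $C\sup_{B_2(0)}\tilde\rho$. These two estimates give \eqref{e:H1}.

To obtain \eqref{e:H2}, divide the segment from $x$ to $y$ into $\lceil(\jb x+\jb y)|x-y|\rceil$ equal pieces and apply \eqref{e:H1} to each.

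\subsection{Averaging the singular drift}
Let $\phi>0$ satisfy $|\nabla\log\phi|\le C\jb x$, and put $\mathcal B_x=B_{1/(2\jb x)}(x)$. On $\mathcal B_x$ we have $\phi\rho\asymp\phi(x)\rho(x)$, and the mean of $|b_1|$ is at most $C\jb x^\nu$. Also $\int\jb x^d1_{\mathcal B_x}(z)\,\dif x\ge c$ for every $z$. By Fubini's theorem,
\begin{equation}\label{e:avg}
\int|b_1|\phi\,\dif\mu\le C\int\jb x^d\int_{\mathcal B_x}|b_1|\phi\rho\,\dif z\,\dif x\le C\int\jb x^\nu\phi\,\dif\mu.
\end{equation}
In particular $\int\jb x^{-1}|b|\,\dif\mu<\infty$. A cut-off argument then extends \eqref{e:FP} to Schwartz functions.

\subsection{Gaussian bounds}
Let $P(x)=e^{\delta_0|x|^2}$ with $\delta_0=\theta_1\lambda_\sigma/2$. Then
\[
\A P\le\delta_0P\,\big(-\theta_1|x|^2+C+2|x||b_1|\big).
\]
The function $f_N=P/(1+P/N)$ is a concave increasing function of $P$, and $f_N-N$ is a Schwartz function. With $\phi_N=P(1+P/N)^{-2}$, we therefore have
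\[
0=\int\A f_N\,\dif\mu\le\delta_0\int\phi_N\big(-\theta_1|x|^2+C+2\jb x|b_1|\big)\,\dif\mu.
\]
Since $|\nabla\log\phi_N|\le2\delta_0|x|$, we may apply \eqref{e:avg} to $\jb x\phi_N$, uniformly in $N$. This gives
\[
\int\phi_N\big(\theta_1|x|^2-C\jb x^{1+\nu}\big)\,\dif\mu\le0.
\]
As $\nu<1$, the bracket exceeds $1$ outside a fixed ball, and $\phi_N\le P$ is bounded on that ball. Hence $\mu(\phi_N)\le C$, and letting $N\to\infty$ yields $\mu(P)\le C$.

By \eqref{e:H1}, $\rho(x)\le C\jb x^d\mu(\mathcal B_x)\le Ce^{-c|x|^2}$, which is the lower bound in \eqref{e:G}. A ball $B_C(0)$ has $\mu$-measure at least $1/2$, so it contains a point where $U\le C$. The upper bound in \eqref{e:G} now follows from \eqref{e:H2}. Finally, \eqref{e:H3} follows from \eqref{e:H2} if $|y|\le\jb x$. If $|y|>\jb x$, then \eqref{e:G} gives $U(x+y)\ge-C\ge U(x)-C\jb x|y|-C$. \qed

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

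\bibitem{BKR} V. I. Bogachev, N. V. Krylov and M. R\"ockner, On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions, \emph{Comm. Partial Differential Equations} 26 (2001), 2037--2080.

\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner and S. V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations}, Amer. Math. Soc., 2015.

\bibitem{BRS} V. I. Bogachev, M. R\"ockner and S. V. Shaposhnikov, Zvonkin's transform and the regularity of solutions to double divergence form elliptic equations, arXiv:2203.01000.

\bibitem{BP} G. Brigati and F. Pedrotti, Heat flow, log-concavity, and Lipschitz transport maps, preprint, 2024.

\bibitem{BK} D. Burago and B. Kleiner, Separated nets in Euclidean space and Jacobians of biLipschitz maps, \emph{Geom. Funct. Anal.} 8 (1998), 273--282.

\bibitem{Caf} L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, \emph{Comm. Math. Phys.} 214 (2000), 547--563.

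\bibitem{CE} G. Conforti and K. Eichinger, A coupling approach to Lipschitz transport maps, arXiv:2502.01353.

\bibitem{DM} B. Dacorogna and J. Moser, On a partial differential equation involving the Jacobian determinant, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990), 1--26.

\bibitem{DGW} H. Djellout, A. Guillin and L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, \emph{Ann. Probab.} 32 (2004), 2702--2732.

\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FMS} M. Fathi, D. Mikulincer and Y. Shenfeld, Transportation onto log-Lipschitz perturbations, arXiv:2305.03786.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Gro} M. Gromov, \emph{Partial Differential Relations}, Springer, 1986.

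\bibitem{Gur} I. Gurvich, Diffusion models and steady-state approximations for exponentially ergodic Markovian queues, \emph{Ann. Appl. Probab.} 24 (2014), 2527--2559.

\bibitem{HKR} X. Huang, E. Kopfer and P. Ren, Log-Sobolev inequalities and exponential ergodicity for non-degenerate and degenerate McKean--Vlasov SDEs, arXiv:2501.16092.

\bibitem{JWXZ} X. Jin, W. Wang, L. Xu and T. Zhang, Approximation of the ergodic measure of SDEs with singular drift by Euler--Maruyama scheme, arXiv:2301.08903.

\bibitem{KM} Y.-H. Kim and E. Milman, A generalization of Caffarelli's contraction theorem via (reverse) heat flow, \emph{Math. Ann.} 354 (2012), 827--862.

\bibitem{LY} P. Li and S.-T. Yau, On the parabolic kernel of the Schr\"odinger operator, \emph{Acta Math.} 156 (1986), 153--201.

\bibitem{McM} C. T. McMullen, Lipschitz maps and nets in Euclidean space, \emph{Geom. Funct. Anal.} 8 (1998), 304--314.

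\bibitem{MPR} G. Metafune, D. Pallara and A. Rhandi, Global properties of invariant measures, \emph{J. Funct. Anal.} 223 (2005), 396--424.

\bibitem{MW} P. Monmarch\'e and S. Wang, Logarithmic Sobolev inequalities for non-equilibrium steady states, arXiv:2309.07858.

\bibitem{Mos} J. Moser, On the volume elements on a manifold, \emph{Trans. Amer. Math. Soc.} 120 (1965), 286--294.

\bibitem{Poon} C.-C. Poon, Unique continuation for parabolic equations, \emph{Comm. Partial Differential Equations} 21 (1996), 521--539.

\bibitem{RY} T. Rivi\`ere and D. Ye, Resolutions of the prescribed volume form equation, \emph{NoDEA} 3 (1996), 323--369.

\bibitem{Tru} N. S. Trudinger, Linear elliptic operators with measurable coefficients, \emph{Ann. Scuola Norm. Sup. Pisa} 27 (1973), 265--308.

\bibitem{XZ} L. Xie and X. Zhang, Ergodicity of stochastic differential equations with jumps and singular coefficients, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56 (2020), 175--229.

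\bibitem{ZMS} B. J. Zhang, Y. M. Marzouk and K. Spiliopoulos, Transport map unadjusted Langevin algorithms: learning and discretizing perturbed samplers, arXiv:2302.07227.

\bibitem{Z} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR-Sb.} 22 (1974), 129--149.

\end{thebibliography}

\end{document}
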